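# A Sharp Nullity Threshold for Inexact Alternating-Direction-Based Contraction Methods

Claude

*Autonomous unpublished manuscript*

**Abstract** The two inexact alternating-direction-based contraction methods of Gu, He and Yang solve separable linearly constrained convex programs with relative errors and without proximal terms. Their iterates are known to converge when every block of the constraint matrix has full column rank. In this paper, we determine how far this assumption can be weakened. We consider nonzero blocks, and problems that have a KKT point and whose subproblems have nonempty bounded solution sets. For either method, convergence is guaranteed if and only if every block has a kernel of dimension at most one. If some kernel has dimension at least two, then, for every choice of the parameters, admissible errors can prevent convergence on a strongly convex quadratic program. They can also keep the residuals above any prescribed square-summable sequence. If, moreover, the range of that block meets the sum of the other ranges nontrivially, there is a convex quadratic program on which neither the trial points nor their ergodic averages converge, although all subproblems are strongly convex. One additional error test restores the convergence of the unprojected method for arbitrary ranks.

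**Keywords** Alternating direction method of multipliers · Contraction method · Relative error · Rank deficiency · Fejér monotonicity

## 1 Introduction

The alternating direction method of multipliers (ADMM) [1] is a standard tool for separable convex optimization, and its subproblems are often solved only approximately. Gu, He and Yang [2] proposed two inexact variants for any finite number of blocks. Their error criteria measure progress in the $i$th block through $A_ix_i$, where $A_i$ is the corresponding block of the constraint matrix. These criteria make sense for any $A_i$, and so does the ergodic complexity bound in [2]. Convergence of the whole sequence, however, is proved only when every $A_i$ has full column rank.

It is tempting to regard this assumption as a convenience, and to expect that at least the products $A_ix_i$ converge without it. We show that this expectation is correct when every $A_i$ has nullity at most one, under a standard solvability assumption, and that it can fail as soon as one nullity equals two. The reason is geometric. One of the criteria bounds the inner product of the error with the displacement. On a one-dimensional kernel this bounds the product of their lengths. On a two-dimensional kernel the error can be orthogonal to the displacement, and can move the iterate along a closed curve at almost no cost.

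In Sect. 2 we state the problem and review related work. The two methods and their basic estimates are recalled in Sect. 3. Convergence for nullity at most one is proved in Sect. 4, and divergence for larger nullity in Sect. 5. Section 6 deals with the rate of the residuals, and Sect. 7 concludes the paper.

## 2 Preliminaries

We consider the problem

$$\min\Big\{\sum_{i=1}^N\theta_i(x_i)\ \Big|\ \sum_{i=1}^NA_ix_i=b,\ x_i\in\mathcal X_i,\ i=1,\dots,N\Big\},\tag{1}$$

where $\theta_i:\mathbb R^{n_i}\to\mathbb R$ is convex, $\mathcal X_i\subseteq\mathbb R^{n_i}$ is closed and convex, and $A_i\in\mathbb R^{m\times n_i}$. We assume that $A_i\neq0$, since a zero block decouples from the others. The *nullity* of the $i$th block is $\dim\ker A_i$.

Let $A=(A_1,\dots,A_N)$, $w=(x_1,\dots,x_N,\lambda)$ and $\mathcal W=\mathcal X_1\times\dots\times\mathcal X_N\times\mathbb R^m$. With $\mathcal N$ denoting the normal cone, the operator

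$$T(w)=\Big(\prod_{i=1}^N\big(\partial\theta_i(x_i)+\mathcal N_{\mathcal X_i}(x_i)-A_i^T\lambda\big)\Big)\times\{Ax-b\}\tag{2}$$

is monotone and has a closed graph. The set of KKT points of (1) is $\mathcal W^*=T^{-1}(0)$. The following assumption is in force throughout.

**Assumption A** The set $\mathcal W^*$ is nonempty and, for each $i$, the function $\theta_i(x_i)+\frac12\|A_ix_i\|^2$ has bounded level sets on $\mathcal X_i$.

The second requirement says that the ADMM subproblems have nonempty bounded solution sets. Without some such condition they may have no solution [3]. It holds when $A_i$ has full column rank. It also holds when the solution set of (1) is bounded, since otherwise $\mathcal X_i$ would have a recession direction in $\ker A_i$ along which $\theta_i$ does not increase.

The exact alternating-direction-based contraction method is due to He et al. [4]. For the inexact methods, [2, Theorem 5.3] shows that the residuals vanish and that accumulation points of the trial sequence are solutions. It gives convergence under full column rank.

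A closely related inner-product test was introduced for the augmented Lagrangian method by Eckstein and Silva [5], and was carried over to ADMM in [6, 7]. It involves an auxiliary sequence, whose role is played in [2] by the kernel components of the iterate. For the method of [5], Alves and Svaiter [8] proved convergence of the multipliers, and Zhao and Chen [9] obtained local linear rates under an error bound and suitable conditions on the parameters. Alves and Geremia [10] remark that, for some relative-error versions of ADMM, the convergence results cover only the dual sequence.

Convergence under a singular preconditioner was obtained by Alves, Lorenz and Naldi [11], who require the residual to lie in the range of the preconditioner. The criteria of [2] impose no such restriction, and the errors outside that range are the subject of this paper. To our knowledge, neither the sufficiency of nullity one nor the failure at nullity two has been observed before.

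We fix symmetric positive definite matrices $H$ (the penalty) and $G$ (the metric), and write $\|v\|_G^2=\langle v,Gv\rangle$. We shall use the seminorm

$$[w]=\Big(\sum_{i=1}^N\|A_ix_i\|_H^2+\|\lambda\|_{H^{-1}}^2\Big)^{1/2},\tag{3}$$

whose kernel is $\mathcal K=\ker A_1\times\dots\times\ker A_N\times\{0\}$. The letters $c$ and $C$ denote positive constants that do not depend on the iteration index and may change from line to line.

## 3 The Two Contraction Methods

In this section, we recall the methods of [2] with general tolerances $\tau>0$ and $\eta\in[0,\frac12)$. The values used in [2] are $\tau=1$ and $\eta=\frac14$.

### 3.1 Search Directions and Step Length

Given $w^k$, one finds for $i=1,\dots,N$ a point $\tilde x_i^k\in\mathcal X_i$, a subgradient $f_i^k\in\partial\theta_i(\tilde x_i^k)$, a normal vector $\mu_i^k\in\mathcal N_{\mathcal X_i}(\tilde x_i^k)$ and an error $\xi_i^k$ such that

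$$f_i^k+\mu_i^k-A_i^T\lambda^k+A_i^TH\Big(\sum_{j\le i}A_j\tilde x_j^k+\sum_{j>i}A_jx_j^k-b\Big)+\xi_i^k=0.\tag{4}$$

With $u_i^k=x_i^k-\tilde x_i^k$, the error must satisfy

$$\|\xi_i^k\|\le\tau\|A_iu_i^k\|_H,\qquad|\langle u_i^k,\xi_i^k\rangle|\le\eta\|A_iu_i^k\|_H^2.\tag{5}$$

We set

$$\tilde\lambda^k=\lambda^k-H(A\tilde x^k-b),\qquad\hat\lambda^k=\lambda^k-H(Ax^k-b).\tag{6}$$

The *trial point* is $\tilde w^k=(\tilde x^k,\tilde\lambda^k)$, and $\hat w^k=(\tilde x^k,\hat\lambda^k)$. We write $u^k=w^k-\tilde w^k$ and call $\rho_k=[u^k]$ the *residual*. The vectors $\xi^k$ and $\mu^k$ are completed by a zero $\lambda$-component.

Let $M$ be the block lower triangular matrix with blocks $A_i^THA_j$ for $j\le i\le N$, last diagonal block $H^{-1}$, and zeros elsewhere. Its range is orthogonal to $\mathcal K$, and forward substitution shows that $\ker M=\mathcal K$. Hence $\|Mu\|$ and $[u]$ are equivalent seminorms. The two search directions are

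$$d_1^k=Mu^k-\xi^k,\qquad d_2^k=\big(f_1^k-A_1^T\hat\lambda^k,\dots,f_N^k-A_N^T\hat\lambda^k,\ A\tilde x^k-b\big).\tag{7}$$

For a fixed $\gamma\in(0,2)$, their common step length is

$$\alpha_k=\gamma\,\frac{\varphi_k}{\|d_1^k\|_{G^{-1}}^2},\qquad\varphi_k=\langle w^k-\hat w^k,d_1^k\rangle.\tag{8}$$

The expressions for $d_2^k$ and $\varphi_k$ are those in [2, (55) and (60)]. The new iterate is

$$w^{k+1}=w^k-\alpha_kG^{-1}d_1^k\qquad\text{(Method I)}\tag{9}$$

or

$$w^{k+1}=P_{\mathcal W,G}\big(w^k-\alpha_kG^{-1}d_2^k\big)\qquad\text{(Method II)},\tag{10}$$

where $P_{\mathcal W,G}$ is the projection in the $G$-norm. If $\rho_k=0$, then $\hat w^k\in\mathcal W^*$ and the method stops. By a *run* we mean an infinite sequence generated by one of the methods, with errors satisfying (5).

### 3.2 Basic Estimates

The next two lemmas are essentially contained in [2]. We include the proofs because we need a term that is discarded there.

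**Lemma 3.1** *We have $d_1^k=d_2^k+\mu^k$, and both directions belong to $T(\hat w^k)$. Moreover,*

$$c\rho_k^2\le\varphi_k\le C\rho_k^2,\qquad\|d_1^k\|+[w^k-\hat w^k]\le C\rho_k,\qquad\alpha_k\ge c,\tag{11}$$

*where the constants depend only on the matrices and the parameters.*

*Proof* The first assertions follow by substituting (6) into (4). Since $Ax^k-b=\sum_iA_iu_i^k+H^{-1}(\lambda^k-\tilde\lambda^k)$, expanding (8) gives

$$\varphi_k=\tfrac12\rho_k^2+\tfrac12\|Ax^k-b\|_H^2-\langle u^k,\xi^k\rangle.$$

Together with (5) and $\|Ax^k-b\|_H^2\le(N+1)\rho_k^2$, this yields (11). □

**Lemma 3.2** *For either method, define $p^k$ by*

$$G(w^k-w^{k+1})=\alpha_kd_1^k+p^k.\tag{12}$$

*Then $p^k=0$ for Method I, and $\langle p_i^k,x_i^{k+1}-\tilde x_i^k\rangle\ge0$ for every $i$ for Method II. In both cases,*

$$\|w^{k+1}-w^*\|_G^2\le\|w^k-w^*\|_G^2-(2-\gamma)\alpha_k\varphi_k-\|p^k\|_{G^{-1}}^2\qquad\forall w^*\in\mathcal W^*.\tag{13}$$

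*Consequently, $\{w^k\}$ is bounded and*

$$\sum_{k=0}^\infty\varepsilon_k<\infty,\qquad\text{where}\quad\varepsilon_k:=(1+\alpha_k)\rho_k^2+\|p^k\|^2+\|w^k-w^{k+1}\|^2.\tag{14}$$

*Proof* Let $s=w^k-w^{k+1}$. For Method II, we have $Gs=\alpha_kd_2^k+\nu^k$ with $\nu^k\in\mathcal N_{\mathcal W}(w^{k+1})$. Thus $p^k=\nu^k-\alpha_k\mu^k$, and the blockwise inequality follows from the definition of the normal cones.

By monotonicity of $T$, both directions have a nonnegative inner product with $\hat w^k-w^*$. It follows that, for either method,

$$\langle Gs,w^{k+1}-w^*\rangle\ge\alpha_k\langle d_1^k,w^{k+1}-\hat w^k\rangle=\alpha_k\varphi_k-\alpha_k\langle d_1^k,s\rangle.$$

For Method II we have also used $\langle\nu^k,w^{k+1}-w^*\rangle\ge0$ and $\langle\mu^k,w^{k+1}-\hat w^k\rangle\le0$. Therefore,

$$\begin{aligned}\|w^k-w^*\|_G^2-\|w^{k+1}-w^*\|_G^2&\ge2\alpha_k\varphi_k-2\alpha_k\langle d_1^k,s\rangle+\|s\|_G^2\\&=2\alpha_k\varphi_k+\|p^k\|_{G^{-1}}^2-\alpha_k^2\|d_1^k\|_{G^{-1}}^2.\end{aligned}$$

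The last term equals $\gamma\alpha_k\varphi_k$, which proves (13). The same identity, together with (11)–(13), gives (14). □

For a point $\bar w$, we denote by $\mathcal Z(\bar w)=\mathcal W^*\cap(\bar w+\mathcal K)$ the set of KKT points that have the same products $A_i\bar x_i$ and the same multiplier as $\bar w$.

**Lemma 3.3** *The sequence $\{\hat w^k\}$ is bounded. If $w^{k_j}\to\bar w$, then every accumulation point of $\{\hat w^{k_j}\}$ belongs to $\mathcal Z(\bar w)$. In particular, this set is nonempty.*

*Proof* By (11) and (14), $d_1^k\to0$, and the sequences $\{A_i\tilde x_i^k\}$ and $\{\hat\lambda^k\}$ are bounded. A closed convex function with bounded level sets grows at least linearly, so Assumption A gives $\theta_i(\tilde x_i^k)\ge c\|\tilde x_i^k\|-C$.

On the other hand, $(d_1^k)_i+A_i^T\hat\lambda^k\in\partial\theta_i(\tilde x_i^k)+\mathcal N_{\mathcal X_i}(\tilde x_i^k)$. The subgradient inequality at a fixed point of $\mathcal X_i$ then gives $\theta_i(\tilde x_i^k)\le C+\|d_1^k\|\|\tilde x_i^k\|$. Hence $\{\tilde x_i^k\}$ is bounded. The second assertion follows from $[w^k-\hat w^k]\to0$ and the closedness of the graph of $T$. □

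## 4 Convergence

The usual argument for Fejér monotone sequences needs an accumulation point of $\{w^k\}$ in $\mathcal W^*$. Without full column rank there may be none, because the kernel components of $w^k$ need not approach those of a solution. We show instead that, near any accumulation point, the distance to that point can decrease only by summable amounts. A sequence that keeps leaving a neighborhood of the point therefore cannot come back arbitrarily close to it.

Let $P_i$ be the orthogonal projector onto $\ker A_i$. We consider the additional test

$$\|P_iu_i^k\|\,\|P_i\xi_i^k\|\le\eta'\|A_iu_i^k\|_H^2,\tag{15}$$

where $\eta'$ is an arbitrary fixed constant. It is implied by the same inequality with the projectors omitted.

**Lemma 4.1** *If $\dim\ker A_i\le1$, then (5) implies (15) for some $\eta'$.*

*Proof* The vectors $P_iu_i^k$ and $P_i\xi_i^k$ are collinear, and $\|(I-P_i)u_i^k\|\le C\|A_iu_i^k\|_H$. Hence

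$$\|P_iu_i^k\|\|P_i\xi_i^k\|=|\langle P_iu_i^k,\xi_i^k\rangle|\le|\langle u_i^k,\xi_i^k\rangle|+\|(I-P_i)u_i^k\|\|\xi_i^k\|\le(\eta+C\tau)\|A_iu_i^k\|_H^2.\qquad\square$$

**Theorem 4.1** *Let Assumption A hold, and consider a run in one of the following two cases:*

(a) *$\dim\ker A_i\le1$ for every $i$, and either method is used;*

(b) *the ranks are arbitrary, Method I is used, and (15) holds for all $i$ and $k$.*

*Then $\{w^k\}$ converges to a point $\bar w$ with $\mathcal Z(\bar w)\ne\emptyset$, and $\operatorname{dist}(\tilde w^k,\mathcal Z(\bar w))\to0$. In particular, $\{A_i\tilde x_i^k\}$ and $\{\tilde\lambda^k\}$ converge. If every $\theta_i+\frac12\|A_i\cdot\|^2$ is strictly convex, then $\{\tilde w^k\}$ converges to a KKT point.*

*Proof* By Lemma 4.1, (15) holds in both cases. Let $\bar w$ be an accumulation point of $\{w^k\}$. Since $\mathcal Z(\bar w)$ is nonempty, $A\bar x=b$, and the KKT conditions decouple:

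$$\mathcal Z(\bar w)=Z_1\times\dots\times Z_N\times\{\bar\lambda\}.$$

Here $Z_i$ is the closed convex set of minimizers of $\theta_i-\langle\bar\lambda,A_i\cdot\rangle$ over $\mathcal X_i$ that lie in $\bar x_i+\ker A_i$. Let $w^*$ be the Euclidean projection of $\bar w$ onto $\mathcal Z(\bar w)$, and put $r=\bar w-w^*\in\mathcal K$. Then $\langle r_i,\bar x_i-z\rangle\ge\|r_i\|^2$ for all $z\in Z_i$.

First, we claim that there are $\epsilon>0$ and $k_0$ such that

$$\langle r_i,x_i^k-\tilde x_i^k\rangle\ge\tfrac12\|r_i\|^2,\qquad\langle r_i,x_i^{k+1}-\tilde x_i^k\rangle\ge\tfrac12\|r_i\|^2\qquad\forall i,\tag{16}$$

whenever $k\ge k_0$ and $\|w^k-\bar w\|_G\le\epsilon$. Otherwise, one of these inequalities would fail, for a fixed $i$ with $r_i\ne0$, along a subsequence on which $w^k\to\bar w$. By (14) and Lemma 3.3, we may assume that $x_i^{k+1}\to\bar x_i$ and $\tilde x_i^k\to z\in Z_i$ along it. This gives $\langle r_i,\bar x_i-z\rangle\le\frac12\|r_i\|^2$, a contradiction.

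Next, we show that the same indices $k$ satisfy

$$\langle G(w^k-w^{k+1}),r\rangle\ge-C\varepsilon_k.\tag{17}$$

Since $Mu^k\perp\mathcal K$, (12) shows that the left-hand side equals

$$\sum_{i:\,r_i\ne0}\big(\langle p_i^k,r_i\rangle-\alpha_k\langle\xi_i^k,r_i\rangle\big).$$

The first inequality in (16) gives $\|P_iu_i^k\|\ge\frac12\|r_i\|$. Hence, by (15),

$$|\langle\xi_i^k,r_i\rangle|\le\|P_i\xi_i^k\|\|r_i\|\le2\eta'\rho_k^2.$$

This proves (17) for Method I. For Method II we are in case (a), so $r_i$ spans $\ker A_i$. By the second inequality in (16), we can write $x_i^{k+1}-\tilde x_i^k=tr_i+h$ with $t\ge\frac12$ and $h\perp\ker A_i$. Here $\|h\|\le C(\rho_k+\|w^k-w^{k+1}\|)$. Lemma 3.2 gives $t\langle p_i^k,r_i\rangle\ge-\langle p_i^k,h\rangle$, and thus

$$\langle p_i^k,r_i\rangle\ge-2\|p_i^k\|\|h\|\ge-C\varepsilon_k.$$

This proves (17) for Method II.

Now let $D_k=\|w^k-w^*\|_G^2$, which is nonincreasing by (13). For the indices under consideration,

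$$\|w^{k+1}-\bar w\|_G^2-\|w^k-\bar w\|_G^2=D_{k+1}-D_k+2\langle G(w^k-w^{k+1}),r\rangle\ge-\varepsilon_k',\tag{18}$$

where the nonnegative numbers $\varepsilon_k'=D_k-D_{k+1}+C\varepsilon_k$ are summable.

Suppose that $w^k\not\to\bar w$. After decreasing $\epsilon$, we may assume that $\|w^k-\bar w\|_G>\epsilon$ for infinitely many $k$. Choose such an index $K\ge k_0$ so large that $\sum_{k\ge K}\varepsilon_k'<\epsilon^2/8$ and $\|w^{k+1}-w^k\|_G<\epsilon/2$ for all $k\ge K$. Choose $l>K$ with $\|w^l-\bar w\|_G<\epsilon/4$, and let $j$ be the last index before $l$ with $\|w^j-\bar w\|_G>\epsilon$. Then $\|w^{j+1}-\bar w\|_G>\epsilon/2$. Summing (18) over $j<k<l$, we obtain $\|w^l-\bar w\|_G^2>\epsilon^2/8$, which contradicts the choice of $l$.

Hence $w^k\to\bar w$. The remaining assertions follow from Lemma 3.3 and $\tilde w^k-\hat w^k\to0$, since strict convexity makes every $Z_i$ a singleton. □

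The condition in (a) concerns each block separately, so $\dim\mathcal K$ may be as large as $N$. Under full column rank, the theorem reduces to [2, Theorem 5.3(iv)].

*Remark 4.1* Case (b) does not extend to Method II, even with exact solves, if the subgradient in (4) may be chosen freely. Let $N=1$, $x=(a,z)\in\mathbb R\times\mathbb R^3$, $Ax=a$, $b=0$, $\theta(x)=\|z\|$ and $\mathcal X=\mathbb R\times\mathcal C$, where $\mathcal C=\{(z',z'')\in\mathbb C\times\mathbb R:|z'|\le z''\}$. Take $H=1$, $G=I$, $\gamma\ne1$, $a_0\ne0$ and $\lambda^0=0$. Then $\tilde w^k=0$, $\alpha_k=\gamma$, $a_{k+1}=(1-\gamma)a_k$, and

$$z^{k+1}=P_{\mathcal C}(z^k+\gamma\mu^k),$$

where $\mu^k$ is any vector of norm at most one in the polar cone of $\mathcal C$.

For $z^k=r_k(e^{\mathrm i\psi_k},1)$, choose $\mu^k=\frac12(e^{\mathrm i(\psi_k+\delta_k)},-1)$ with $\delta_k=1/(k+1)$. With $\chi_k=r_k+\frac\gamma2e^{\mathrm i\delta_k}$, we obtain

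$$r_{k+1}=\tfrac12\big(|\chi_k|+r_k-\tfrac\gamma2\big)\in\big[r_k-\tfrac\gamma8\delta_k^2,\ r_k\big],\qquad\psi_{k+1}=\psi_k+\arg\chi_k.$$

If $r_0=1$, then $r_k\in[\frac12,1]$ and $c\delta_k\le\arg\chi_k\le\delta_k$. Thus $z^k$ winds around the cone forever.

## 5 Divergence

In this section, we assume that $\dim\ker A_i\ge2$ for some fixed index $i$. The matrices $A_1,\dots,A_N,H,G$ and the parameters $\gamma,\tau,\eta$ are otherwise arbitrary. Let $e_1,e_2$ be orthonormal vectors in $\ker A_i$, which we also regard as elements of $\mathcal K$, and let $E$ be their span. All errors will lie in $E$, so the other blocks are solved exactly.

### 5.1 Quadratic Problems

We take $b=0$, $\mathcal X_j=\mathbb R^{n_j}$ and $\theta_j(x_j)=\frac12\langle x_j,Q_jx_j\rangle$, where $Q_j\succeq0$ and $Q_j+A_j^THA_j\succ0$. Then Assumption A holds, all subproblems are strongly convex, and the two methods coincide. With $Q=\operatorname{diag}(Q_1,\dots,Q_N)$, the operator $T$ is linear and

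$$S:=\mathcal W^*=\{(x,\lambda):Qx=0,\ Ax=0,\ A^T\lambda=0\}.$$

The range of $T$ is orthogonal to $S$, and $S\cap\mathcal K=\{0\}$.

For $\zeta\in\mathcal K$, let $L\zeta$ be the unique element of $S+\mathcal K$ such that

$$\langle GL\zeta,\sigma\rangle=0\quad\forall\sigma\in S,\qquad\langle GL\zeta,\kappa\rangle=\langle\zeta,\kappa\rangle\quad\forall\kappa\in\mathcal K.\tag{19}$$

The map $L$ is a linear bijection from $\mathcal K$ onto the $G$-orthogonal complement of $S$ in $S+\mathcal K$. Write $L\zeta=J\zeta+B\zeta$ with $J\zeta\in S$ and $B\zeta\in\mathcal K$. By (19), $\langle\zeta',B\zeta\rangle=\langle GL\zeta',L\zeta\rangle$, so $B$ is symmetric and positive definite on $\mathcal K$. We put $q(\zeta)=\langle\zeta,B\zeta\rangle$.

Let $\Pi$ be the $G$-orthogonal projector onto the $G$-orthogonal complement of $S+\mathcal K$. Since $d_1^k=T\hat w^k\perp S$, and $\langle d_1^k,\kappa\rangle=-\langle\xi^k,\kappa\rangle$ for $\kappa\in\mathcal K$, we have $G^{-1}d_1^k=-L\xi^k+\Pi G^{-1}d_1^k$. The iterates therefore decompose as

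$$w^k=\sigma^0+L\zeta^k+y^k,\qquad\zeta^{k+1}=\zeta^k+\alpha_k\xi^k,\qquad y^{k+1}=y^k-\alpha_k\Pi G^{-1}d_1^k,\tag{20}$$

where $y^k=\Pi w^k$ and $\sigma^0\in S$ does not depend on $k$.

The points $\tilde w^k$ and $\hat w^k$ are linear functions of $(w^k,\xi^k)$. When $\xi^k=0$, these functions fix every point of $S$ and vanish on $\mathcal K$. Hence, for every choice of $\xi^k$,

$$\|\tilde w^k-\sigma^0-J\zeta^k\|+\|\hat w^k-\sigma^0-J\zeta^k\|+\|u^k-B\zeta^k\|\le C(\|y^k\|+\|\xi^k\|).\tag{21}$$

Constants may now also depend on $Q$, but not on the starting point or the errors.

**Lemma 5.1** *Suppose that $\xi^k\in E$ satisfies the first inequality in (5), that $\langle u^k,\xi^k\rangle=0$, and that $\rho_k>0$. Then $c\le\alpha_k\le C$, $\|y^k\|\le C\rho_k$, and*

$$\|y^{k+1}\|_G^2\le\|y^k\|_G^2-c\rho_k^2+C\|\xi^k\|^2,\qquad|q(\zeta^{k+1})-q(\zeta^k)|\le C\rho_k^2.\tag{22}$$

*Proof* Since $\xi^k\perp Mu^k$, we have $\|d_1^k\|\ge\|Mu^k\|\ge c\rho_k$. The bounds on $\alpha_k$ now follow from (11). Since $T$ is linear with kernel $S$,

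$$\|y^k\|_G\le\operatorname{dist}_G(w^k-\hat w^k,\mathcal K)+\operatorname{dist}_G(\hat w^k,S)\le C[w^k-\hat w^k]+C\|T\hat w^k\|\le C\rho_k.$$

By (21) and the orthogonality of $u^k$ and $\xi^k$,

$$|\langle\xi^k,B\zeta^k\rangle|=|\langle\xi^k,B\zeta^k-u^k\rangle|\le C\|\xi^k\|\rho_k.$$

With (20) and $\|\xi^k\|\le\tau\rho_k$, this gives the second inequality in (22). Furthermore,

$$\langle d_1^k,y^k\rangle=\langle d_1^k,w^k\rangle+\langle\xi^k,B\zeta^k\rangle=\varphi_k+\langle T\hat w^k,\hat w^k\rangle+\langle\xi^k,B\zeta^k\rangle\ge\varphi_k-C\|\xi^k\|\rho_k.$$

It follows from (20) and (8) that

$$\begin{aligned}\|y^{k+1}\|_G^2&\le\|y^k\|_G^2-2\alpha_k\langle d_1^k,y^k\rangle+\gamma\alpha_k\varphi_k\\&\le\|y^k\|_G^2-(2-\gamma)\alpha_k\varphi_k+C\|\xi^k\|\rho_k.\end{aligned}$$

An application of (11) and Young's inequality completes the proof. □

### 5.2 Construction of the Errors

By (22), square-summable errors of this kind keep $\zeta^k$ close to a level set of $q$. We now move $\zeta^k$ back and forth along that level set. Let $R=(Q_i+A_i^THA_i)^{-1}$ and assume that

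$$Q_ie_2=e_2,\qquad\|A_iRe_1\|_H>6/\tau.\tag{23}$$

The second condition means that a small error in the direction $e_1$ has a large effect on $A_i\tilde x_i^k$. The error thus creates the residual that makes it admissible.

**Lemma 5.2** *Let (23) hold. There are a point $w^\circ$ and a number $\Delta>0$ with the following property. Whenever $\|w^0-w^\circ\|\le\Delta$, and $\{\delta_k\}$ is a positive sequence with $\sum_k\delta_k^2\le\Delta^2$, there is a run starting at $w^0$ such that*

$$\xi^k\in E,\qquad\langle u^k,\xi^k\rangle=0,\qquad\|\xi^k\|\le3\delta_k\le\tau\|A_iu_i^k\|_H\qquad\forall k.\tag{24}$$

*If $\sum_k\delta_k=\infty$, then $\{\zeta^k\}$ has accumulation points $\zeta^+$ and $\zeta^-$ with*

$$0<\|\zeta^+-\zeta^-\|\le2\langle\zeta^+-\zeta^-,e_1\rangle.\tag{25}$$

*Proof* Put $w^\circ=LB^{-1}e_2$ and $\beta=1/(4\|B\|)$. Then $\|y^0\|+\|B\zeta^0-e_2\|\le C\Delta$. Write $v^k=\zeta^k-\zeta^0=v_1^ke_1+v_2^ke_2$.

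We use errors $\xi^k=s_ke_1+t_ke_2$. The sign of $s_k$ is initially positive. It is switched to negative as soon as $v_1^k\ge\beta/4$, back to positive as soon as $v_1^k\le-\beta/4$, and so on. We show by induction that, for sufficiently small $\Delta\le1$, the errors can be chosen so that (24) holds and $\|v^k\|\le\beta/2$ for all $k$.

Suppose that the steps before the $k$th have been constructed. Summing (22) gives $\|y^k\|\le C\Delta$, and we also have $\|B\zeta^k-e_2\|\le\frac18+C\Delta$. Let $u_i^\circ$ be the value that $u_i^k$ would take for $\xi^k=0$. Since $Re_2=e_2$, it follows from (4) that

$$u_i^k=u_i^\circ+s_kRe_1+t_ke_2,\qquad\langle Re_1,e_2\rangle=0.$$

Consider the two candidates for $s_k$ that have the prescribed sign and absolute values $\delta_k$ and $2\delta_k$. By (23), the corresponding vectors $A_iu_i^k$, which do not depend on $t_k$, differ by more than $6\delta_k/\tau$ in the $H$-norm. We select a candidate for which $\|A_iu_i^k\|_H\ge3\delta_k/\tau$.

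To select $t_k$, put $U_1=\langle u_i^\circ+s_kRe_1,e_1\rangle$ and $U_2=\langle u_i^\circ,e_2\rangle$. Then

$$\langle u^k,\xi^k\rangle=s_kU_1+t_k(U_2+t_k).$$

By (21), $|U_1|\le\frac18+C\Delta$ and $U_2\ge\frac78-C\Delta$. Thus $U_2\ge|U_1|+|s_k|$ for small $\Delta$. The displayed expression is then nonnegative at $t_k=|s_k|$ and nonpositive at $t_k=-|s_k|$, so it has a zero with $|t_k|\le|s_k|$. For this choice $\|\xi^k\|\le2\sqrt2\,\delta_k$, and (24) holds. In particular, (5) is satisfied.

It remains to bound $v=v^{k+1}$. For small $\Delta$ we have $\|v\|\le\beta/2+C\Delta\le\beta$, and the switching rule gives $|v_1|\le\beta/4+C\Delta$. By (22), $\sum_{j\le k}\rho_j^2\le C\Delta^2$, and hence

$$|2\langle v,B\zeta^0\rangle+q(v)|=|q(\zeta^{k+1})-q(\zeta^0)|\le C\Delta^2.$$

Since $0\le q(v)\le\|v\|/4$ and $|\langle v,B\zeta^0\rangle-v_2|\le C\Delta$, we obtain $|v_2|\le\|v\|/8+C\Delta$. Therefore

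$$\|v\|\le\tfrac87\big(\tfrac\beta4+C\Delta\big)\le\tfrac\beta2$$

for small $\Delta$. None of the smallness requirements depends on $k$, so the induction is complete.

Finally, $v_1^{k+1}-v_1^k=\alpha_ks_k$ and $\alpha_k|s_k|\ge c\delta_k$. If $\sum_k\delta_k=\infty$, the sign is switched infinitely often. Hence there are accumulation points with $\langle\zeta^+-\zeta^-,e_1\rangle\ge\beta/2$ and $\|\zeta^+-\zeta^-\|\le\beta$, which proves (25). □

We can now state the converse of Theorem 4.1(a). As in [2], the ergodic averages are $\hat w_t=\sum_{k\le t}\alpha_k\hat w^k/\sum_{k\le t}\alpha_k$.

**Theorem 5.1** *Suppose that $A_i\ne0$ and $\dim\ker A_i\ge2$. For any $H$, $G$, $\gamma\in(0,2)$, $\tau>0$ and $\eta\in[0,\frac12)$, the following hold for both methods.*

(i) *There are a strongly convex quadratic problem (1) and a nonempty open set of starting points, each of which admits a run for which $\{w^k\}$ does not converge.*

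(ii) *Suppose, in addition, that $\operatorname{range}A_i\cap\sum_{j\ne i}\operatorname{range}A_j\ne\{0\}$. Then there are a convex quadratic problem (1) with strongly convex subproblems and a nonempty open set of starting points, each of which admits a run for which $\{(A_1\tilde x_1^k,\dots,A_N\tilde x_N^k)\}$ does not converge. For the same run, the corresponding products formed from $\hat w_t$ do not converge either.*

*Proof* Choose $h_j\in\operatorname{range}A_j^T$, $j=1,\dots,N$, with $h_i\ne0$. In case (ii), we choose them so that $\sum_jA_jh_j=0$. Let $h=(h_1,\dots,h_N,0)$ and $\sigma=e_1+\epsilon h$, where $\epsilon>0$. Let $Q_j$ be the orthogonal projector onto $\sigma_j^\perp$.

Since $A_j\sigma_j\ne0$ whenever $\sigma_j\ne0$, we have $Q_j+A_j^THA_j\succ0$. Since $e_2\perp\sigma_i$, we have $Q_ie_2=e_2$. Taking the inner product of $(Q_i+A_i^THA_i)Re_1=e_1$ with $\sigma_i$ gives

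$$\epsilon\langle A_ih_i,HA_iRe_1\rangle=1.$$

Thus (23) holds for all small $\epsilon$. We fix such an $\epsilon$, which also satisfies

$$2\epsilon\|h\|_G\|G^{-1/2}\|<1.\tag{26}$$

In both parts we apply Lemma 5.2 with $\delta_k$ a small multiple of $1/((k+2)\log(k+2))$. This sequence is square-summable but not summable. By (14) and Lemma 5.1, $y^k\to0$.

For (i), replace each $Q_j$ by $Q_j+\epsilon'(I-Q_j)$. This matrix is positive definite, and (23) remains valid for small $\epsilon'>0$. By (20), $\{w^k\}$ has the accumulation points $\sigma^0+L\zeta^\pm$. They are distinct because $L$ is injective.

For (ii), we keep the original $Q_j$, so that $\sigma\in S$. By (21), $\sigma^0+J\zeta^\pm$ are accumulation points of $\{\tilde w^k\}$. Put $\zeta=\zeta^+-\zeta^-$ and $J\zeta=(x,\lambda)$. We must show that $A_jx_j\ne0$ for some $j$.

Suppose not. Since $Q_jx_j=0$ and $Q_j+A_j^THA_j\succ0$, we get $x=0$. Then $\zeta\perp J\zeta$, and so

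$$\|L\zeta\|_G^2=\langle\zeta,B\zeta\rangle=\langle\zeta,L\zeta\rangle.$$

It follows that $\|L\zeta\|_G\le\|G^{-1/2}\|\|\zeta\|$. On the other hand, (19) gives

$$0=\langle GL\zeta,\sigma\rangle=\langle\zeta,e_1\rangle+\epsilon\langle GL\zeta,h\rangle.$$

Hence $\langle\zeta,e_1\rangle\le\epsilon\|h\|_G\|G^{-1/2}\|\|\zeta\|$, which contradicts (25) and (26).

For the averages, the bounds $c\le\alpha_k\le C$ and $\|\zeta^{j+1}-\zeta^j\|\le C\delta_j$ yield

$$\Big\|\frac{\sum_{k\le t}\alpha_k\zeta^k}{\sum_{k\le t}\alpha_k}-\zeta^t\Big\|\le\frac C{t+1}\sum_{j<t}(j+1)\delta_j\to0.$$

Together with (21), this shows that $\hat w_t-\sigma^0-J\zeta^t\to0$. The averages therefore have the same two accumulation points. □

The failure in (ii) is not caused by nonunique subproblem solutions. On the same problem, every run with exact solves converges by Theorem 4.1(b). Combining Theorems 4.1 and 5.1, we obtain the announced threshold.

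**Corollary 5.1** *Fix nonzero matrices $A_1,\dots,A_N$, the matrices $H$ and $G$, the parameters $\gamma,\tau,\eta$, and either method. The sequence $\{w^k\}$ converges for every run on every problem (1) satisfying Assumption A if and only if $\dim\ker A_i\le1$ for all $i$.*

*Remark 5.1* The same mechanism affects schemes with an explicit auxiliary sequence, of the kind studied in [6, 7]. Consider $\min\{\theta(x)\mid Ax-z=0\}$, with unit penalty and zero initial multiplier. The multiplier then remains zero, and $z^{k+1}=Ax^{k+1}$. A point $x$ is accepted as $x^{k+1}$ if $g=\nabla\theta(x)+A^T(Ax-z^k)$ satisfies

$$2|\langle\omega^k-x,g\rangle|+\|g\|^2\le\tau^2\|Ax-z^k\|^2,$$

and then $\omega^{k+1}=\omega^k-g$. Let $x=(a,s,t)$, $Ax=a$ and $\theta(x)=\frac12(a-\epsilon s)^2+\frac12t^2$, where $0<\epsilon\le\min\{1,\tau/2\}$. Then *every* bounded real sequence $\{z^k\}$ with square-summable increments can be generated from a suitable $\omega^0$.

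Indeed, put $h_k=z^k-z^{k+1}$, $a=z^{k+1}$ and $s=(a-h_k)/\epsilon$, so that $g=(0,-\epsilon h_k,t)$. If $\omega_2^0=-\epsilon z^0$, then $\omega_2^k=-\epsilon z^k$ for all $k$. As long as $\omega_3^k\ge|\omega_2^k-s|+\epsilon|h_k|$, the intermediate value theorem gives $|t|\le\epsilon|h_k|$ with $\langle\omega^k-x,g\rangle=0$, and $x$ is accepted. In this step, $(\omega_3^k)^2+(1+\epsilon^2)(z^k)^2$ decreases by exactly $t^2+(3-\epsilon^2)h_k^2\le3h_k^2$. Hence the required lower bound on $\omega_3^k$ persists if $\omega_3^0$ is large enough.

## 6 Complexity

By (14), the residuals of every run are square-summable. Much more is true for convex quadratic problems with $\mathcal X_j=\mathbb R^{n_j}$ and full column rank. There, (11) gives $\operatorname{dist}(w^k,\mathcal W^*)\le C\rho_k$, and (13) yields linear convergence. For the problems of Sect. 5.1 with exact solves, (21) and Lemma 5.1 give linear convergence of the residuals for arbitrary ranks. When errors and rank deficiency are combined, square-summability cannot be improved.

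**Theorem 6.1** *Suppose that some nonzero $A_i$ has nullity at least two, and fix $H,G,\gamma,\tau,\eta$. There is a strongly convex quadratic problem (1) on which, for every positive square-summable sequence $\{\delta_k\}$, both methods have a run with $\rho_k\ge\delta_k$ for all $k$.*

*Proof* Take the problem from Theorem 5.1(i), and apply Lemma 5.2 to $\{\epsilon\delta_k\}$ with $\epsilon$ small. By (24), $\rho_k\ge3\epsilon\delta_k/\tau$. Relations (4)–(10) are homogeneous for this problem, so multiplying all iterates and errors by $\tau/(3\epsilon)$ gives the required run. □

With nullity one the iterates converge, but the same slowness can occur if the relaxation factor is large. For the tolerance $\eta=\frac14$ of [2], the next theorem applies to every $\gamma\in(\frac85,2)$.

**Theorem 6.2** *Let $N=1$, $H=1$, $G=I$, $\tau>0$ and $\gamma(1+\eta)>2$, and consider*

$$\min\big\{\tfrac12(a^2+z^2)\ \big|\ a=0,\ (a,z)\in\mathbb R^2\big\}.$$

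*For every positive square-summable sequence $\{\delta_k\}$, both methods have a run with $\rho_k\ge\delta_k$ for all $k$.*

*Proof* Let $w^k=(a_k,z_k,0)$ with $z_k\in[\frac12,1]$ and $a_k\ne0$ small. Use the error $\xi^k=(0,-t,0)$, where $t=\vartheta a_k^2/z_k$ and $\vartheta\in[0,\eta]$. Then $\tilde w^k=(0,t,0)$, $\rho_k=|a_k|$ and $|\langle u^k,\xi^k\rangle|=t(z_k-t)\le\eta a_k^2$, so (5) holds. Moreover, $d_1^k=(a_k,t,0)$, and

$$\alpha_k=\gamma\,\frac{1+\vartheta-\vartheta^2a_k^2/z_k^2}{1+\vartheta^2a_k^2/z_k^2},\qquad a_{k+1}=(1-\alpha_k)a_k,\qquad0\le z_k-z_{k+1}\le Ca_k^2.$$

Choose $\varrho\in(0,1)$ with $\gamma\le1+\varrho$ and $1+1/\varrho<\gamma(1+\eta)$. For small $a_k$, the step length takes every value in $[1+\varrho,1+1/\varrho]$ as $\vartheta$ varies. Thus $|a_{k+1}|/|a_k|$ can be prescribed arbitrarily in $[\varrho,1/\varrho]$.

The sequence $\bar\delta_k=\sum_{j\ge0}\varrho^{|k-j|}\delta_j$ is square-summable and dominates $\{\delta_k\}$, and its consecutive ratios lie in this interval. Starting from $(\epsilon\bar\delta_0,1,0)$ with $\epsilon$ small, we therefore obtain a run with $|a_k|=\epsilon\bar\delta_k$ and $z_k\in[\frac12,1]$ for all $k$. Scaling by $1/\epsilon$ completes the proof. □

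In both constructions $\|T\hat w^k\|\ge c\rho_k$, so the lower bounds also apply to the KKT residual at $\hat w^k$. Every positive null sequence has a square-summable subsequence. Consequently, no rate holds for the last residual over all runs, even on these fixed strongly convex problems. This is consistent with the $O(1/t)$ bound of [2], which concerns the gap at the ergodic averages.

## 7 Conclusions

We have determined the rank condition needed by the two inexact alternating-direction-based contraction methods. For nonzero blocks and under Assumption A, full column rank can be replaced by nullity at most one in each block, and this condition is necessary for every choice of the parameters. Beyond it, admissible errors can keep the iterates moving forever. If the range of the deficient block meets the sum of the other ranges nontrivially, this motion can appear in the trial points and in their averages. The test (15) excludes it for Method I.

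The negative results concern what the error criteria permit, and we make no claim about the errors produced by a particular inner solver. We do not know whether the level-set requirement in Assumption A can be dropped from Theorem 4.1. It also remains open whether Method II with exact solves converges for arbitrary ranks when the objective is smooth.

## References

1. Gabay, D., Mercier, B.: A dual algorithm for the solution of nonlinear variational problems via finite element approximation. Comput. Math. Appl. **2**, 17–40 (1976)
2. Gu, G., He, B., Yang, J.: Inexact alternating-direction-based contraction methods for separable linearly constrained convex optimization. J. Optim. Theory Appl. **163**, 105–129 (2014)
3. Chen, L., Sun, D., Toh, K.-C.: A note on the convergence of ADMM for linearly constrained convex optimization problems. Comput. Optim. Appl. **66**, 327–343 (2017)
4. He, B., Tao, M., Xu, M., Yuan, X.: An alternating direction-based contraction method for linearly constrained separable convex programming problems. Optimization **62**, 573–596 (2013)
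5. Eckstein, J., Silva, P.J.S.: A practical relative error criterion for augmented Lagrangians. Math. Program. **141**, 319–348 (2013)
6. Eckstein, J., Yao, W.: Approximate ADMM algorithms derived from Lagrangian splitting. Comput. Optim. Appl. **68**, 363–405 (2017)
7. Xie, J., Liao, A., Yang, X.: An inexact alternating direction method of multipliers with relative error criteria. Optim. Lett. **11**, 583–596 (2017)
8. Alves, M.M., Svaiter, B.F.: A note on Fejér-monotone sequences in product spaces and its applications to the dual convergence of augmented Lagrangian methods. Math. Program. **155**, 613–616 (2016)
9. Zhao, X.-Y., Chen, L.: On the linear and asymptotically superlinear convergence rates of the augmented Lagrangian method with a practical relative error criterion. arXiv:1910.06937 (2019)
10. Alves, M.M., Geremia, M.: A relative-error inexact ADMM splitting algorithm for convex optimization with inertial effects. arXiv:2409.10311 (2024)
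11. Alves, M.M., Lorenz, D.A., Naldi, E.: A general framework for inexact splitting algorithms with relative errors and applications to Chambolle–Pock and Davis–Yin methods. arXiv:2407.05893 (2024)
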